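\documentclass[12pt]{article}

\usepackage[text={16cm,23cm},centering]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}

\begin{document}

\title{Learning Network Structures from\\ Polylogarithmically Many Contagions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2017, Supeesun and Fakcharoenphol showed that $O(n\log n)$ seed
queries, each revealing only the final infected set of an independent
cascade, suffice to learn an $n$-vertex network of large girth and low
path growth rate. We remove the girth assumption and reduce the number
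of queries to $O(\log^2 n)$, for fixed contagion parameter and growth
rate. The queries are non-adaptive and the degrees may be unbounded.
The bound is optimal among non-adaptive algorithms, and is within a
factor $O((\log\log n)^2)$ of optimal among all algorithms. The
remaining condition on the growth rate is sharp: beyond it,
$\exp(n^{\Omega(1)})$ queries are needed. We also learn bounded degree
networks with $O(\log n)$ queries.
\end{abstract}

\section{Introduction}

The links along which a disease or a rumor spreads are often hidden,
and so are the times at which people are reached. An observer may know
only where the contagion started and whom it finally infected. One
would like to recover the links from few such observations.

Amin, Heidari, and Kearns~\cite{AHK} posed this problem for the
{\em independent cascade model}~\cite{KKT} and solved it for trees.
Supeesun and Fakcharoenphol~\cite{SF} treated two further classes in
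the {\em active model}, where the learner chooses the seeds. Their
algorithms start many contagions from each single vertex, and so use
order $n\log n$ queries on $n$ vertices. We show that exponentially
fewer queries suffice, under weaker assumptions.

{\bf Networks with low path growth rate.} The main theorem
of~\cite{SF} requires that the number of paths between two vertices
grow slowly with their length, and that there be no short cycles. We
keep only the first requirement and use $O(\log^2 n)$ queries. To our
knowledge, this query bound is new even for trees.

{\bf Bounded degree networks.} For maximum degree $D$, we replace the
factor $n$ in the bound of~\cite{SF} by $D^3$.

{\bf Lower bounds.} The number of queries for the first class is
nearly optimal, and its condition on the growth rate cannot be relaxed.

Section~\ref{sec:def} gives the model, the earlier work and the precise
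statements. Sections~\ref{sec:growth} and~\ref{sec:degree} treat the
two classes of networks, and Section~\ref{sec:lower} proves the lower
bounds.

\section{Definitions and Results}\label{sec:def}

A network is an undirected graph $G=(V,E)$ on $n\ge2$ vertices. Each
edge $e$ has one infection probability $p_e\in[\Delta,1-\Delta]$, used
in both directions, where $0<\Delta\le1/2$ is the {\em contagion
parameter}. Let $\beta=\max_e p_e$. A {\em query} infects a seed set
$S\subseteq V$. Every newly infected vertex then tries once to infect
each uninfected neighbor, and succeeds independently with the
probability of the edge between them. The answer is the final infected
set $A$. The learner knows $V$ and $\Delta$, and must output $E$. It is
{\em non-adaptive} if it chooses all its seed sets before seeing any
answer.

No edge is tried twice, so the coins of a query can be tossed in
advance~\cite{KKT}. Call each edge $e$ {\em open} independently with
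probability $p_e$, and call the components of the open subgraph
{\em clusters}. Then $A$ is the union of the clusters that meet $S$. We
write $X\con Y$ if an open path joins $X$ to $Y$, and $X\ncon Y$
otherwise. We write $T+z$ for $T\cup\{z\}$ and $\Gamma(u)$ for the set
of neighbors of $u$.

All paths are simple. The {\em path growth rate} of~\cite{SF} is the
least $\rho$ such that, for every $d\ge1$, any two vertices are joined
by at most $\rho^d$ paths of length $d$. The {\em girth} $g$ is the
least length of a cycle. For $\lambda,\eps\in(0,1)$, let
\[
 k_\lambda(\eps)=\min\{k\in\mathbb{N}:\ \lambda^k/(1-\lambda)\le\eps\}.
\]

{\bf Previous Results.} Amin {\em et al.}~\cite{AHK} learn trees with
$O(\frac{n}{\Delta^2}\log\frac n\delta)$ queries and failure
probability $\delta$. They also learn trees passively, from seeds drawn
from one fixed product distribution. The main theorem of Supeesun and
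Fakcharoenphol~\cite[Theorem~3.7]{SF} gives the same active query bound
whenever
\begin{equation}\label{eq:SF}
 \lambda:=\rho(1-\Delta)<1
 \qquad\text{and}\qquad g\ge 2k_\lambda(\Delta^2/4).
\end{equation}
For maximum degree $D$ they use
$O(\frac{n}{\Delta^{2D}}\log\frac n\delta)$ queries.

Hoffmann and Caramanis~\cite{HC} later learned trees and bounded degree
networks from the final infected sets of contagions with one random
seed. Unlike us, they allow the two directions of an edge to have
different probabilities. Their bounds are also of order $n\log n$, and
they show that $\Omega(n)$ contagions are necessary in their
single-seed setting. These are the best bounds we know for final
infected sets. Logarithmic bounds are known when infection times are
observed~\cite{NS,ACKP}.

{\bf Our Results.} All our algorithms are non-adaptive and fail with
probability at most $\delta$.

The main result, Theorem~\ref{thm:main}, learns every network with
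$\rho\beta\le\lambda<1$ using
\[
 c(\Delta,\lambda)\,\log n\,\log\frac n\delta
\]
queries, whatever its girth and degrees. Since $\beta\le1-\Delta$, the
first condition in~\eqref{eq:SF} is enough. For example, any number of
triangles sharing one vertex form a network with $\rho\le2^{1/3}$. This
family has girth three and unbounded degree, and is covered whenever
$\beta<2^{-1/3}$.

Our constant $c(\Delta,\lambda)$ is an iterated exponential. When both
conditions in~\eqref{eq:SF} hold, Theorem~\ref{thm:girth} gives
$O(\Delta^{-28}\log n\log\frac n\delta)$ queries, uniformly in $\rho$
and $g$. We have not optimized the exponent of $\Delta$. It is larger
than in~\cite{SF}, but the bound is asymptotically smaller as soon as
$\Delta\ge n^{-1/27}$. For maximum degree $D$, Theorem~\ref{thm:degree}
gives $O(\frac{D^3}{\Delta^{2D}}\log\frac n\delta)$ queries.

Theorem~\ref{thm:forest} shows that forests already need
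$\Omega(\log^2n)$ non-adaptive queries and
$\Omega((\log n/\log\log n)^2)$ adaptive ones.
Theorem~\ref{thm:threshold} shows that $n^{\Omega(1)}$ queries are
needed when $\rho(1-\Delta)=1$, and $\exp(n^{\Omega(1)})$ when
$\rho(1-\Delta)>1$. Thus, for fixed $\Delta$ and $\rho$, the class of
networks with growth rate at most $\rho$ can be learned with
polylogarithmically many queries if and only if $\rho(1-\Delta)<1$.

Several ideas come from earlier work. Independent random seeds appear
in~\cite{AHK}, and the union bound over long paths in~\cite{SF}.
Searching for a small set that destroys the dependence between two
vertices is a standard way to learn Markov random fields~\cite{BMS}.
The closest version to ours is that of Anandkumar, Tan, Huang, and
Willsky~\cite{ATHW} for Ising models, whose separators cut only the
short paths. The coupling in Lemma~\ref{lem:coupling} adapts
disagreement percolation~\cite{BM}, in the form used for random-cluster
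measures in~\cite{N,AC}. Fano's inequality was applied to contagions
in~\cite{NS,HC}.

{\bf Standard Facts.} Suppose that each vertex $z$ is a seed
independently with probability $q_z$, and let
\[
 F(T)=\Pr[T\cap A=\emptyset],\qquad F(z)=F(\{z\}).
\]
Harris' inequality~\cite{H} says that two decreasing events of
independent bits are positively correlated. Equivalently, an increasing
and a decreasing event are negatively correlated.

Van den Berg and Kahn~\cite[Theorem~1.2]{BK} (see
also~\cite[Theorem~1.1]{BHK}) proved that in any graph with
independently open edges, for a vertex $s$ and vertex sets $X,Y$ not
containing it,
$\Pr[s\ncon X]\Pr[s\ncon Y]\le\Pr[s\ncon X\cup Y]\Pr[s\ncon X\cap Y]$.
Joining a new vertex $s$ to each $z$ by an edge of probability $q_z$
gives
\begin{equation}\label{eq:BK}
 F(X)F(Y)\le F(X\cup Y)F(X\cap Y).
\end{equation}

Finally, let $\hat x$ be the frequency of an event of probability $x$
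in $m$ independent trials. For $0<\xi\le1$ and $\mu>0$, the Chernoff
bound gives
\begin{equation}\label{eq:chernoff}
 \Pr\big[|\hat x-x|>\xi\max\{x,\mu\}\big]\le2e^{-m\xi^2\mu/3}.
\end{equation}

\section{Learning Networks with Low Path Growth Rate}\label{sec:growth}

We test whether $u$ and $v$ are adjacent by measuring their dependence,
given that a small set $W$ is uninfected. The statistic is
\[
 Q(u,v\mid W)=\frac{F(W)\,F(W+u+v)}{F(W+u)\,F(W+v)},
\]
which is at least $1$ by~\eqref{eq:BK}. Our first lemma shows that it
is close to $1$ when $W$, together with some seeds, blocks most
connections between $u$ and $v$. The bound is multiplicative, so it
remains useful when $u$ and $v$ are almost always infected.

\begin{lemma}\label{lem:coupling}
Let $W_0$, $W_1$, $X$ and $\{v\}$ be disjoint vertex sets. Suppose that
$q_z=1$ for $z\in W_1$ and $q_z<1$ for all other $z$. If
$\Pr[X\con v\text{ in }G-(W_0\cup W_1)]\le\eps<1$, then
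\[
 \frac{F(W_0)\,F((W_0\cup X)+v)}{F(W_0\cup X)\,F(W_0+v)}
 \le\Big(\frac{1+\eps}{1-\eps}\Big)^2 .
\]
\end{lemma}

\begin{proof}
{\em Step 1: removing $W_0$ and $W_1$.} Let $H=G-(W_0\cup W_1)$. Color
a vertex of $H$ red if it is a seed or has an open edge to $W_1$, and
blue if it has an open edge to $W_0$. A vertex may get both colors.
These color indicators and the states of the edges of $H$ are mutually
independent. Let $\cD$ be the event that no cluster of $H$ contains
both colors. For $Y\subseteq V(H)$, let $\cN_Y$ be the event that no
cluster of $H$ meeting $Y$ contains a red vertex.

The set $W_0\cup Y$ is uninfected if and only if $\cD\cap\cN_Y$ occurs
and $W_0$ has neither a seed nor an open edge to $W_1$. These
conditions are clearly necessary. When they hold, the union of $W_1$
and the clusters of $H$ with a red vertex contains all seeds, has no
open edge leaving it, and misses $W_0\cup Y$, so they are sufficient.
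The condition on $W_0$ is independent of the edges and colors of $H$.
Hence the ratio in the lemma equals $t/s$, where
\[
 s=\Pr[\cN_v\mid\cD]>0,\qquad t=\Pr[\cN_v\mid\cD\cap\cN_X]>0 .
\]

{\em Step 2: $t-s\le\eps$.} Let $\nu_1$ and $\nu_2$ be the laws of the
edges and colors of $H$ given $\cD$ and given $\cD\cap\cN_X$,
respectively. Both events are decreasing. So under either law, given
the states of any set of other edges, an edge $e$ is open with
probability at most $p_e$.

We sample from the two laws together. Start with $K=X$. While some
unexamined edge of $H$ has an endpoint in $K$, take the first such edge
$e$ in a fixed order and draw a fresh uniform $U_e\in[0,1]$. Declare
$e$ open in sample $i$ if $U_e$ is below its $\nu_i$-probability of
being open, given the edges examined so far in that sample. If
$U_e<p_e$, add both endpoints of $e$ to $K$.

The final $K$ is distributed as the union of the clusters of $H$
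meeting $X$ without any conditioning, so $\Pr[v\in K]\le\eps$. Every
edge leaving $K$ is closed in both samples. Given this, each of the two
conditioning events is the intersection of an event determined inside
$K$ with the event that no cluster of $H-K$ contains both colors. The
edges and colors of $H-K$ therefore have the same conditional law in
both samples, and we complete the samples so that they agree there. If
$v\notin K$, then $\cN_v$ occurs in both samples or in neither. Thus
$t-s\le\eps$. This step did not use the values of the color
probabilities.

{\em Step 3: from a difference to a ratio.} We may assume $s\le t$. If
$t\ge(1+\eps)/2$, then $t/s\le t/(t-\eps)\le(1+\eps)/(1-\eps)$.
Otherwise, give $v$ an extra independent chance $1-r$ of being blue.
This multiplies the weight of each outcome in $\cD\setminus\cN_v$ by
$r$, and leaves the weights in $\cD\cap\cN_v$ unchanged. So $s$ and $t$
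become
\[
 s_r=\frac{s}{s+r(1-s)},\qquad t_r=\frac{t}{t+r(1-t)} .
\]
Choose $r\in(0,1)$ with $t_r=(1+\eps)/2$. Step 2 applies to the new
colors and gives $s_r\ge(1-\eps)/2$. Therefore
\[
 \frac ts\le\frac{t(1-s)}{s(1-t)}=\frac{t_r(1-s_r)}{s_r(1-t_r)}
 \le\Big(\frac{1+\eps}{1-\eps}\Big)^2. \qedhere
\]
\end{proof}

For $\sigma>0$, call $G$ {\em $\sigma$-separated} if
$\Pr[x\ncon y]\ge\sigma$ for all distinct vertices $x,y$. In such a
network, a vertex that is almost always infected remains so when we
condition on a few other vertices being uninfected.

\begin{corollary}\label{cor:rare}
If $G$ is $\sigma$-separated and all seed probabilities are below $1$,
then $F(T+z)\le4\sigma^{-2|T|}F(z)F(T)$ for every $T\subseteq V$ and
$z\notin T$.
\end{corollary}

\begin{proof}
Harris' inequality gives $\Pr[T\ncon z]\ge\sigma^{|T|}$. Apply
Lemma~\ref{lem:coupling} with $W_0=W_1=\emptyset$, $X=T$, $v=z$ and
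$\eps=1-\sigma^{|T|}$.
\end{proof}

Next we show that an edge keeps $Q$ away from $1$ when one of its
endpoints is almost always infected.

\begin{lemma}\label{lem:edge}
Let all seed probabilities be below $1$. Let $e=(u,v)\in E$ and
$W\subseteq V\setminus\{u,v\}$, and let $F'$ be the function $F$ of the
network $G-e$. Suppose that $\kappa\ge2\zeta$ and
\[
 \Pr[v\ncon W]\ge\kappa,\qquad F'(W+u)\le\zeta F'(W),\qquad
 F'(W+u+v)\le\zeta F'(W+v).
\]
Then $Q(u,v\mid W)\ge\big(1+\frac{\Delta\kappa}{1-\Delta}\big)(1-4\Delta\zeta)$.
\end{lemma}

\begin{proof}
Let $p=p_e$. The edge $e$ changes the infected set only if it is open
and exactly one endpoint is infected in $G-e$. Hence
$F(W+u+v)=F'(W+u+v)$, $F(W+u)\le F'(W+u)$, and
\[
 F(W+v)=(1-p)F'(W+v)+pF'(W+u+v)\le(1-p+p\zeta)F'(W+v).
\]
Consider the event that, in $G-e$, the set $W$ is uninfected,
$v\ncon W$, and $u$ is infected. By Harris' inequality its probability
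is at least $\kappa F'(W)-F'(W+u)\ge(\kappa-\zeta)F'(W)$. On this
event, opening $e$ can add only the cluster of $v$ to the infected set,
so $W$ stays uninfected. Thus
\[
 F(W)\ge\big(1-p+p(\kappa-\zeta)\big)F'(W).
\]
Combining these four relations with~\eqref{eq:BK} for $F'$, we get
\[
 Q(u,v\mid W)\ge\frac{1+x(\kappa-\zeta)}{1+x\zeta},
 \qquad\text{where } x=\frac p{1-p}.
\]
The right side is nondecreasing in $x$ because $\kappa\ge2\zeta$, so we
may replace $x$ by $x_0=\Delta/(1-\Delta)$. It is then at least
$(1+x_0\kappa)(1-2x_0\zeta)$, and $x_0\le2\Delta$.
\end{proof}

To use Lemma~\ref{lem:edge}, we need a seed density at which $u$ rarely
escapes infection, but still escapes often enough for us to see it.
This density is about $1/n$ for the center of a large star and is
constant for an isolated edge. We therefore try $O(\log n)$ densities,
which we call {\em scales}. At each scale we ignore the vertices that
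escape too rarely. We will see that they block paths just as seeds do.

The procedure takes an integer $b\ge1$, numbers $0<\sigma\le1$ and
$0<\eps\le\Delta^2/4$, and a set $Z(u,v)\subseteq V\setminus\{u,v\}$
for each ordered pair of distinct vertices. Define
\[
 \xi=\frac{\eps\Delta}{20},\qquad
 \eta=\frac{\xi\sigma^{2b+2}}{4b},\qquad
 \mu=\Big(\frac\eta5\Big)^{b+2},\qquad
 \theta=1+4\eps+40\xi,\qquad \ell=\ln\frac1\eta .
\]
Note that $\eps\le\Delta/8$, $\xi\le1/640$ and $\theta+30\xi<3/2$. Let
$h_j=(1+1/\ell)^j/n$, let $J$ be the least index with $h_J\ge\ell$, and
let
\[
 m=\Big\lceil\frac3{\xi^2\mu}\ln\frac{2(J+1)(n+1)^{b+2}}{\delta}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{$\textsc{Filter}(b,\sigma,\eps,Z)$}\label{alg:filter}
\begin{algorithmic}
\FOR{$j=0$ to $J$}
 \STATE make $m$ queries, seeding each vertex independently with
        probability $1-e^{-h_j}$
 \STATE let $\hat F(T)$ be the fraction of these answers that are
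        disjoint from $T$
 \STATE define $\hat Q$ from $\hat F$ as $Q$ is defined from $F$, with $0/0=0$
 \STATE call a vertex $z$ {\em visible} if $\hat F(z)\ge\eta/4$
 \FORALL{ordered pairs $(u,v)$ of distinct visible vertices}
  \IF{$\hat Q(u,v\mid W)\ge\theta$ for every set $W\subseteq Z(u,v)$ of
      at most $b$ visible vertices}
   \STATE accept $(u,v)$
  \ENDIF
 \ENDFOR
\ENDFOR
\RETURN all pairs accepted in at least one order at some scale
\end{algorithmic}
\end{algorithm}

The queries of Algorithm~\ref{alg:filter} do not depend on $Z$. Since
$J=O(\ell\log(n\ell))$, their number is
\begin{equation}\label{eq:count}
 (J+1)m=O\Big(\frac{b\,\ell}{\xi^2\mu}\,\log(n\ell)\,\log\frac{n\ell}\delta\Big).
\end{equation}

Call a run {\em accurate} if $|\hat F(T)-F(T)|\le\xi\max\{F(T),\mu\}$
at every scale and for every $T\subseteq V$ with $|T|\le b+2$. This
event does not involve $Z$, and by~\eqref{eq:chernoff} it has
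probability at least $1-\delta$. In an accurate run, every vertex with
$F(z)\ge\eta/3$ is visible, and every visible vertex has
$F(z)\ge\eta/5$. By~\eqref{eq:BK}, every set $T$ of at most $b+2$
visible vertices then has $F(T)\ge\mu$. So every ratio that the
algorithm tests satisfies
\begin{equation}\label{eq:accurate}
 (1-\xi)^4\,Q\le\hat Q\le(1-\xi)^{-4}\,Q .
\end{equation}

The next two lemmas describe which pairs are rejected and which are
accepted.

\begin{lemma}\label{lem:reject}
Let $G$ be $\sigma$-separated and let the run be accurate. If some
$W\subseteq Z(u,v)$ with $|W|\le b$ satisfies
$\Pr[u\con v\text{ in }G-W]\le\eps$, then the ordered pair $(u,v)$ is
never accepted.
\end{lemma}

\begin{proof}
Fix a scale at which $u$ and $v$ are visible. Let $W_0$ be the set of
visible vertices of $W$, and let $W_1=W\setminus W_0$. Each $w\in W_1$
has $F(w)\le\eta$. For such a $w$ and any $T\subseteq\{u,v\}$ we have
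$|W_0\cup T|\le b+1$, so Corollary~\ref{cor:rare} gives
\[
 F((W_0\cup T)+w)\le\frac\xi b\,F(W_0\cup T).
\]
Let $F^+$ and $Q^+$ refer to the experiment in which $W_1$ is added to
the random seed set. Adding $W_1$ changes nothing when all of $W_1$ is
infected anyway. A union bound over $w\in W_1$ therefore yields
\[
 (1-\xi)F(W_0\cup T)\le F^+(W_0\cup T)\le F(W_0\cup T),
\]
and so $Q(u,v\mid W_0)\le(1-\xi)^{-2}Q^+(u,v\mid W_0)$. We have
$(1-\eps)^{-2}\le(1-\Delta/4)^{-1}\le1+2\Delta/7$. Hence
Lemma~\ref{lem:coupling} with $X=\{u\}$ gives
\[
 Q^+(u,v\mid W_0)\le1+\frac{4\eps}{(1-\eps)^2}
 \le1+4\eps+\frac87\eps\Delta\le\theta-17\xi .
\]
By~\eqref{eq:accurate},
$\hat Q(u,v\mid W_0)\le(1-\xi)^{-6}(\theta-17\xi)$. This is less than
$\theta$, because $(1-\xi)^6\theta\ge\theta-9\xi$.
\end{proof}

\begin{lemma}\label{lem:accept}
Let $G$ be $\sigma$-separated and let the run be accurate. Suppose that
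\begin{equation}\label{eq:kappa}
 \Pr[v\ncon W]\ge\kappa:=\frac{4\eps(1-\eps)}\Delta
\end{equation}
for every ordered pair $(u,v)$ and every $W\subseteq Z(u,v)$ with
$|W|\le b$. Then the output contains $E$.
\end{lemma}

\begin{proof}
Write $F_j$ for $F$ at scale $j$. If $C(z)$ is the cluster of $z$, then
$F_j(z)=\Ex\,e^{-h_j|C(z)|}$. Hence $F_0(z)\ge1/e>\eta$ and
$F_J(z)\le\eta$, and Jensen's inequality gives
$F_j(z)\ge F_{j-1}(z)^{1+1/\ell}$.

Fix an edge, and work at the first scale at which one of its endpoints,
say $u$, has $F(u)\le\eta$. Let $v$ be the other endpoint. Both values
exceeded $\eta$ at the previous scale, so both are now at least
$\eta^{1+1/\ell}=\eta/e$. Thus $u$ and $v$ are visible.

Let $W$ be any set tested for $(u,v)$, and let $F'$ refer to the
network without the edge $(u,v)$. That network is also
$\sigma$-separated. The edge is closed with probability at least
$\Delta$, so $F'(u)\le\eta/\Delta$. By Corollary~\ref{cor:rare}, the
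hypotheses of Lemma~\ref{lem:edge} hold with
$\zeta=\xi/\Delta=\eps/20\le\kappa/2$. Moreover,
\[
 1+\frac{\Delta\kappa}{1-\Delta}\ge1+4\eps(1+\Delta-\eps)
 \ge1+4\eps+\frac72\eps\Delta=\theta+30\xi .
\]
Lemma~\ref{lem:edge} and~\eqref{eq:accurate} now give
$\hat Q(u,v\mid W)\ge(\theta+30\xi)(1-8\xi)>\theta$. So $(u,v)$ is
accepted.
\end{proof}

The path growth rate enters through the following estimates. Part (a)
is essentially Lemma~3.2 of~\cite{SF}.

\begin{lemma}\label{lem:paths}
{\rm(a)} If $\rho\beta\le\lambda<1$, then two given vertices are joined
by an open path of length at least $k_\lambda(\eps)$ with probability
at most $\eps$.

{\rm(b)} If a family of paths of positive length satisfies
$\sum_P\beta^{|P|}\le K$, then with probability at least
$e^{-K/\Delta}$ none of them is open.
\end{lemma}

\begin{proof}
For (a), sum $\rho^d\beta^d\le\lambda^d$ over $d\ge k_\lambda(\eps)$.
For (b), Harris' inequality bounds the probability below by
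$\prod_P(1-\beta^{|P|})$, and $1-x\ge e^{-x/(1-x)}\ge e^{-x/\Delta}$
for $0\le x\le1-\Delta$.
\end{proof}

For the networks of~\cite{SF}, one run with $b=1$ is enough.

\begin{theorem}\label{thm:girth}
There is a non-adaptive algorithm that, given $\Delta$, learns every
network satisfying~\eqref{eq:SF} with probability at least $1-\delta$,
using $O(\Delta^{-28}\log n\log\frac n\delta)$ queries. The implied
constant is absolute.
\end{theorem}

\begin{proof}
Run \textsc{Filter} with $b=1$, $\eps=\Delta^2/4$,
$\sigma=\Delta(1-\eps)$ and $Z(u,v)=V\setminus\{u,v\}$, and suppose
that the run is accurate. Call a path short if its length is less than
$k_\lambda(\eps)$. Two vertices are joined by at most one short path,
since two such paths would contain a cycle shorter than $g$. By
Lemma~\ref{lem:paths}(a) and Harris' inequality, $G$ is
$\sigma$-separated. Here $\kappa=\sigma$, so Lemma~\ref{lem:accept}
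shows that all edges are returned.

If $u$ and $v$ are not adjacent, let $W$ consist of one inner vertex of
their short path, or let $W=\emptyset$ if there is no short path.
Lemmas~\ref{lem:paths}(a) and~\ref{lem:reject} show that the pair is
rejected in both orders.

Finally, $\xi=\Theta(\Delta^3)$, $\eta=\Theta(\Delta^7)$,
$\mu=\Theta(\Delta^{21})$ and $\ell=O(\log(1/\Delta))$. The query bound
follows from~\eqref{eq:count}.
\end{proof}

Without the girth condition, $W$ must block many short paths. Raising
$b$ is not enough for our analysis. The connection probability left
after deleting $b$ vertices may fall only polynomially in $b$, while
the left side of~\eqref{eq:kappa} may fall exponentially, for example
when $W$ consists of neighbors of $v$. We solve this by filtering
twice. The first run produces sets $Z(u,v)$ for which
$\Pr[v\ncon Z(u,v)]$ is bounded below, however large these sets are.
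The second run can then use any $b$. This gives our main theorem.

\begin{theorem}\label{thm:main}
For all $\Delta\in(0,1/2]$ and $\lambda\in(0,1)$, there is a
non-adaptive algorithm that learns every network with
$\rho\beta\le\lambda$ with probability at least $1-\delta$, using at
most $c(\Delta,\lambda)\log n\log\frac n\delta$ queries. For fixed
$\Delta$ and $\lambda$, its running time is polynomial in $n$ and
$\log(1/\delta)$.
\end{theorem}

\begin{proof}
Define the following constants, which depend only on $\Delta$ and
$\lambda$:
\begin{align*}
 \sigma&=\exp\Big(-\frac1{\Delta(1-\lambda)}\Big),&
 \eps_1&=\frac{\Delta\sigma}4,& k_1&=k_\lambda(\eps_1),\\
 \tau&=\exp\Big(-\frac{2\Delta^{-k_1}}{\Delta(1-\lambda)}\Big),&
 \eps_2&=\frac{\Delta\tau}4,& k_2&=k_\lambda(\eps_2),
\end{align*}
and $b=\lceil2\Delta^{-k_2}\rceil$. Since
$\tau\le\sigma\le e^{-1/\Delta}\le\Delta$, both $\eps_1$ and $\eps_2$
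are at most $\Delta^2/4$. The algorithm computes
\begin{align*}
 E_1&=\textsc{Filter}(1,\sigma,\eps_1,Z_1),&
 Z_1(u,v)&=V\setminus\{u,v\},\\
 E_2&=\textsc{Filter}(b,\sigma,\eps_2,Z_2),&
 Z_2(u,v)&=\{w\ne v:\{u,w\}\in E_1\},
\end{align*}
each with failure parameter $\delta/2$, and returns $E_2$. The seed
sets do not depend on $Z_2$, so the algorithm is non-adaptive. The
query bound follows from~\eqref{eq:count}, and each scale needs at most
$n^{b+O(1)}$ tests. We assume that both runs are accurate and show that
$E_2=E$.

If $G$ has an edge, then $\rho\le1/\beta\le1/\Delta$, and otherwise
$\rho=0$. As $1/\Delta\ge2$, for every $k$ we have
\begin{equation}\label{eq:geom}
 1+\rho+\dots+\rho^k\le2\Delta^{-k}.
\end{equation}
The paths between two given vertices satisfy
$\sum_P\beta^{|P|}\le1/(1-\lambda)$. So $G$ is $\sigma$-separated by
Lemma~\ref{lem:paths}(b).

{\em The first run.} Since $4\eps_1/\Delta=\sigma$,
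Lemma~\ref{lem:accept} gives $E\subseteq E_1$. Fix distinct vertices
$u$ and $v$, and let $B$ be the set of vertices within distance $k_1$
of $u$ in $G-v$. If $w\in Z_2(u,v)$, then $(u,w)$ or $(w,u)$ was
accepted in the first run. Lemma~\ref{lem:reject} with $W=\{v\}$ then
implies $\Pr[u\con w\text{ in }G-v]>\eps_1$. By
Lemma~\ref{lem:paths}(a), some path from $u$ to $w$ in $G-v$ is shorter
than $k_1$. Hence $Z_2(u,v)\subseteq B$.

{\em The second run keeps every edge.} If $v\con B$, then some open
path starts at $v$ and meets $B$ only at its last vertex. Let $P$ be
any path of this shape, with length $d$ and last vertex $z$. Extend it
by a shortest path from $z$ to $u$ in $G-v$. The added part lies in
$B$, so the result is a simple path from $v$ to $u$, of length between
$d$ and $d+k_1$. It determines $P$, which is its initial segment up to
the first vertex in $B$. By~\eqref{eq:geom}, there are at most
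$2\Delta^{-k_1}\rho^d$ such paths $P$ of length $d$. Thus
$\sum_P\beta^{|P|}\le2\Delta^{-k_1}/(1-\lambda)$, and
Lemma~\ref{lem:paths}(b) gives
\[
 \Pr[v\ncon Z_2(u,v)]\ge\Pr[v\ncon B]\ge\tau=4\eps_2/\Delta .
\]
So~\eqref{eq:kappa} holds in the second run, and $E\subseteq E_2$ by
Lemma~\ref{lem:accept}.

{\em The second run rejects every other pair.} Let $u$ and $v$ be
non-adjacent. Let $W$ be the set of second vertices of the paths from
$u$ to $v$ that are shorter than $k_2$. Then $|W|\le b$
by~\eqref{eq:geom}. Also $W\subseteq\Gamma(u)\subseteq Z_2(u,v)$,
because $E\subseteq E_1$ and $v\notin\Gamma(u)$. Every path from $u$ to
$v$ in $G-W$ has length at least $k_2$, so
$\Pr[u\con v\text{ in }G-W]\le\eps_2$. By Lemma~\ref{lem:reject},
$(u,v)$ is not accepted. The same argument applies to $(v,u)$.
\end{proof}

\section{Learning Bounded Degree Networks}\label{sec:degree}

When degrees are bounded, one seed density is enough and no assumption
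on paths is needed. We seed most of the network, so that all neighbors
of a vertex are often seeds at the same time.

Let the maximum degree be at most $D$, where $D\ge2$. Each query seeds
every vertex independently with probability $1-1/D$. For distinct $u,v$
and $W\subseteq V\setminus\{u,v\}$ with $|W|\le D$, define
\[
 a_{ij}=\Pr[W\subseteq S,\ \mathbf 1_{u\in A}=i,\ \mathbf 1_{v\in A}=j]
 \qquad(i,j\in\{0,1\}),
\]
and let $\hat a_{ij}$ be the observed frequencies. Put
$\mu=\Delta^{2D-2}/(16D^2)$. The algorithm returns $(u,v)$ if, for every
such $W$, all four frequencies are at least $2\mu$ and
$\hat a_{00}\hat a_{11}\ge(1+\Delta)\hat a_{01}\hat a_{10}$.

\begin{theorem}\label{thm:degree}
With $O(\frac{D^3}{\Delta^{2D}}\log\frac n\delta)$ queries, this
algorithm learns every network of maximum degree at most $D$ with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\xi=\Delta/10$. We estimate at most $4(n+1)^{D+2}$ probabilities.
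By~\eqref{eq:chernoff}, the stated number of queries ensures
$|\hat a_{ij}-a_{ij}|\le\xi\max\{a_{ij},\mu\}$ for all of them, with
probability at least $1-\delta$. Assume that this holds.

Let $u$ and $v$ be non-adjacent, and take $W=\Gamma(u)$. Given
$W\subseteq S$, the state of $u$ depends only on its seed coin and its
edges, and the state of $v$ depends on neither. So
$a_{00}a_{11}=a_{01}a_{10}$. If all four frequencies are at least
$2\mu$, then all $a_{ij}\ge\mu$, and
$\hat a_{00}\hat a_{11}/(\hat a_{01}\hat a_{10})\le(1-\xi)^{-4}<1+\Delta$.
The pair is therefore rejected.

Now let $e=(u,v)\in E$, and let $W$ be any tested set. Then
$\Pr[W\subseteq S]\ge(1-1/D)^D\ge1/4$. To force a given pair of states,
seed exactly the endpoints that should be infected, and close all edges
leaving the set of the other endpoints. There are at most $2D-2$ such
edges, so every $a_{ij}\ge\frac14D^{-2}\Delta^{2D-2}=4\mu$. Let
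$a'_{ij}$ be the corresponding probabilities in $G-e$. Then
\[
 a_{00}=a'_{00},\qquad a_{01}=(1-p_e)a'_{01},\qquad
 a_{10}=(1-p_e)a'_{10},\qquad a_{11}\ge a'_{11}.
\]
Harris' inequality, applied given $W\subseteq S$, yields
$a'_{00}a'_{11}\ge a'_{01}a'_{10}$. Hence
$a_{00}a_{11}/(a_{01}a_{10})\ge(1-\Delta)^{-2}\ge1+2\Delta$. The
observed ratio is at least $(1-\xi)^4(1+2\Delta)\ge1+\Delta$, and all
four frequencies exceed $2\mu$. So the edge is returned.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first consider forests with all probabilities equal to $1/2$. These
satisfy~\eqref{eq:SF} for every $\Delta$. Our forests are rooted, and
we attach the coin of each edge to its lower endpoint. The coins of all
queries can then be drawn independently of the forest.

Let $\Ent$ denote entropy in bits, and let $\Ent_2$ be the binary
entropy function. We use three standard facts. First, a random subset
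of an $N$-set with expected size $zN$ has entropy at most $N\Ent_2(z)$.
Second, there are $N!/(d!)^{N/d}\ge(N/(ed))^N$ ways to assign $N$
children to $N/d$ given parents, $d$ to each. Third, suppose that,
given $R$, a variable $\pi$ is uniform on $K$ values, and that it can
be recovered from $(R,Y_1,\dots,Y_M)$ with probability at least $2/3$.
Then Fano's inequality gives
\begin{equation}\label{eq:fano}
 \sum_{i=1}^M\Ent(Y_i\mid R)\ge\frac23\log_2K-1 .
\end{equation}

The next lemma says that, in a tree of large degree, one query can push
the infection downward across only a constant number of levels on
average.

\begin{lemma}\label{lem:levels}
Consider a complete $d$-ary tree of height $t\le d$, with all
probabilities $1/2$ and with levels $V_0$ (the leaves), $V_1,\dots,V_t$.
Fix a seed set. Let $B$ be the set of vertices $x$ that are joined to a
seed by an open path, possibly of length zero, within the subtree of
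$x$. Then
\[
 \sum_{j=0}^t\frac{\Ex\,|(A\setminus B)\cap V_j|}{|V_j|}\le3 .
\]
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_t$ be the path from a uniformly random leaf to the
root. The sum equals $\sum_j\Pr[v_j\in A\setminus B]$. Call $i<t$ a
{\em fall} if $v_i\in B$ and $v_{i+1}\notin B$, and a {\em rise} if
$v_i\notin B$ and $v_{i+1}\in B$. A vertex with $k$ children in $B$ is
outside $B$ with probability at most $2^{-k}$. So each $i$ is a fall
with probability at most $\max_k k2^{-k}/d=1/(2d)$. There is at most
one more rise than there are falls, so the expected number of rises is
at most $3/2$.

If $v_j\in A\setminus B$, then an open path joins $v_j$ to an ancestor
in $B$. Hence there is a rise $i\ge j$ such that the path from $v_j$ to
$v_i$ is open. Fix the leaf. The event that $i$ is a rise is the
intersection of the decreasing event $v_i\notin B$ with an event that
is independent of the subtree of $v_i$. By Harris' inequality, given a
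rise at $i$, the path from $v_j$ to $v_i$ is open with probability at
most $2^{-(i-j)}$. Summing over $j\le i$ and then over $i$ gives the
bound $2\cdot\frac32$.
\end{proof}

\begin{theorem}\label{thm:forest}
Suppose that an algorithm makes $M$ queries and learns every $n$-vertex
forest whose probabilities are all $1/2$, with success probability at
least $2/3$. Then $M=\Omega((\log n/\log\log n)^2)$. If the algorithm
is non-adaptive, then $M=\Omega(\log^2n)$.
\end{theorem}

\begin{proof}
{\em Adaptive algorithms.} Let $n$ be large, $d=\lceil\log_2n\rceil$
and $t=\lfloor\log_d(n/2)\rfloor$. Fix disjoint sets $V_0,\dots,V_t$
with $|V_j|=d^{t-j}$, and leave the other vertices isolated. Choose the
parent maps $\pi_j:V_j\to V_{j+1}$ independently and uniformly among
$d$-to-one maps. Let $A_i$ and $B_i$ be the sets $A$ and $B$ in query
$i$, and let $\phi_{ij}=\Ex|(A_i\setminus B_i)\cap V_j|/|V_j|$.
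Lemma~\ref{lem:levels}, applied given the tree and the $i$-th seed set,
shows that $\sum_j\phi_{ij}\le3$ for each $i$.

Let $r=\lfloor t/2\rfloor$ and fix $j<r$. Let $R$ consist of the
algorithm's random bits, all coins, and all parent maps except $\pi_j$.
Put
\[
 Y_i=\big(B_i\cap V_{j+1},\ (A_i\setminus B_i)\cap V_j\big).
\]
Then $R$, $Y_i$ and the $i$-th seed set determine $A_i$. Indeed, we can
compute $B_i$ from the leaves upward and then $A_i$ from the root
downward, and $Y_i$ supplies the results of the only two steps that use
$\pi_j$. By induction on $i$, the output is a function of
$(R,Y_1,\dots,Y_M)$. We have
$\Ent(Y_i)\le|V_j|(1/d+\Ent_2(\phi_{ij}))$ and
$|V_j|\ge\sqrt{n/(2d)}$. So~\eqref{eq:fano} for $\pi_j$ gives
\[
 \sum_{i=1}^M\Big(\frac1d+\Ent_2(\phi_{ij})\Big)=\Omega(\log n).
\]
Averaging over $j<r$ and using the concavity of $\Ent_2$, we obtain
$M(1/d+\Ent_2(3/r))=\Omega(\log n)$. Since
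$r=\Theta(\log n/\log\log n)$, the factor multiplying $M$ is
$O((\log\log n)^2/\log n)$. This proves the first claim.

{\em Non-adaptive algorithms.} Let $N$ be the largest power of two not
exceeding $n$. We use $N$ fixed vertices and leave the others isolated.
For a power of two $s$ with $4\le s\le\sqrt N$, take $N/s$ disjoint
stars with $s$ vertices each, labeled uniformly at random. Let $R$
consist of the algorithm's random bits, all coins, and the set of
centers. Let $Y_i$ be the union of the vertex sets of the stars whose
center is infected in query $i$. Then $R$ and $Y_i$ determine the
$i$-th answer. Applying~\eqref{eq:fano} to the assignment of leaves to
centers gives $\sum_i\Ent(Y_i\mid R)=\Omega(N\log N)$.

Condition on the $i$-th seed set, and let $x_i$ be the fraction of the
$N$ vertices that it contains. Let $z$ be the probability that the
center of a given star is infected, and let $k$ be the number of seeds
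in that star. Then $z\le x_is$. Also
$1-z\le\Ex\,2^{-k}\le(1-x_i/2)^s$ by Maclaurin's inequality, since the
star is a uniformly random $s$-set. Using
$\Ent_2(z)\le2\sqrt{z(1-z)}$, we conclude that for each $s$,
\[
 \sum_{i=1}^M\Ex\big[\sqrt{x_is}\;e^{-x_is/4}\big]=\Omega(\log N).
\]
The law of $x_i$ does not depend on $s$, because the algorithm is
non-adaptive. For every $x\ge0$, the sum of $\sqrt{xs}\,e^{-xs/4}$ over
all powers of two $s$ is at most an absolute constant. Summing over the
$\Theta(\log N)$ values of $s$ gives $M=\Omega(\log^2N)$.
\end{proof}

The condition $\rho(1-\Delta)<1$ was introduced in~\cite{SF} to make a
union bound converge. Our last theorem shows that no algorithm can do
without it, even on networks of large girth.

\begin{theorem}\label{thm:threshold}
Fix $\Delta$ and $\rho$ with $\lambda=\rho(1-\Delta)\ge1$. For all
large $n$, there are two $n$-vertex networks with path growth rate at
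most $\rho$, girth $\Omega(\log n)$ and all probabilities $1-\Delta$,
with the following property. An algorithm that learns each of them with
probability at least $2/3$ needs $n^{\Omega(1)}$ queries if
$\lambda=1$, and $\exp(n^{\Omega(1)})$ queries if $\lambda>1$.
\end{theorem}

\begin{proof}
For each $j$ with $L\le j\le2L$, join two vertices $x$ and $y$ by
$N_j=\lfloor(\rho^j-5)/2\rfloor$ paths of length $j$. All these paths
are internally disjoint, and we call them branches. Take $L$ as large
as possible subject to using at most $n$ vertices, so that
$L=\Theta(\log n)$, and leave the other vertices isolated. Call this
network $G_0$, and let $G_1$ be $G_0$ with the edge $(x,y)$ added. Both
have girth at least $L+1$.

We count the paths of length $d$ between two given vertices of $G_1$. A
path is determined by which of $x$ and $y$ it visits, their order, and
the branch or edge it takes between them. So at most five paths contain
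no whole branch: three that miss $x$ or $y$, and two that use the edge
$(x,y)$. For any other path, $d$ and the order of $x$ and $y$ determine
the length $j\le d$ of its branch. The count is therefore at most
$5+2\max_{j\le d}N_j\le\rho^d$ when $d\ge L$. It is at most
$5\le\rho^d$ when $L/2<d<L$, and by the girth it is at most $1$ when
$d\le L/2$. Thus both networks have growth rate at most $\rho$.

Run the algorithm on both networks with the same random bits and the
same coins on common edges. If some branch is open in a query, then the
edge $(x,y)$ does not affect the clusters. For large $L$, the
probability that no branch is open is at most
\[
 \exp\Big(-\sum_{j=L}^{2L}N_j(1-\Delta)^j\Big)\le\exp(-L\lambda^L/3).
\]
The two outputs must differ with probability at least $1/3$. By the
union bound, the number of queries is at least
$\frac13\exp(L\lambda^L/3)$, which gives both claims.
\end{proof}

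\end{document}
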